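# Locating the Oversmoothing Threshold of GyroSheaf Diffusion: A Starlikeness Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

GyroSheaf compares matrix-valued node features through the nonlinear coboundary $(I-AB)^{-1/2}(A-B)(I-BA)^{-1/2}$. Its resistance to oversmoothing has been studied by linearising at harmonic states. This leaves open whether the diffusion approaches such a state, and what the exponent $1/2$ has to do with it. We answer both questions within the family of coboundaries $\phi(AB)(A-B)\phi(BA)$, whose members all share one harmonic set and the same index data. We prove that all equilibria on all sheaves are harmonic **if and only if $z\phi(z)^4$ is a starlike univalent function**. GyroSheaf corresponds to the Koebe function and lies exactly at a threshold. For $\phi=(1-z)^{-q}$, the affine-invariant pairing, and features with spectrum in $[\kappa^{-1},\kappa]$, the worst-case smoothing time has order $\kappa$ for $q<1/2$, has order $\kappa^2$ for $q=1/2$, and is infinite for $q>1/2$. We find the leading constants. We also determine which of a natural class of pairings make GyroSheaf diffusion globally well posed. The Frobenius pairing does not: on every sheaf with matrices of size at least two, an open set of features blows up in finite time.

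## 1 Introduction

A linear sheaf network oversmooths in a predictable way. Its diffusion exists for all time, its equilibria are the global sections, and every signal converges to one of them [3, 4]. These facts are the reason why the harmonic space describes the deep limit. Dong, Peng, Li, Feng and Xia [1] carry this viewpoint to curved stalks. They introduce GyroSheaf, establish a Hodge decomposition of its tangent complex, and measure its capacity by a local index at harmonic states. The GyroSheaf energy, however, is not convex, and its state space has a boundary. Its diffusion could stall at a non-harmonic equilibrium or leave the state space, and a local index would detect neither event. We therefore ask: *for which gyro-type coboundaries does the harmonic set govern the deep limit, and where does GyroSheaf sit among them?*

**Our approach.** We replace the function $(1-z)^{-1/2}$ in the GyroSheaf coboundary by a holomorphic *symbol* $\phi$. This leaves the harmonic set and the local index unchanged (Proposition 1). We then differentiate the energy along the dilation $X\mapsto sX$. Although the matrices on an edge do not commute, the derivative has a closed form, governed by the logarithmic derivative of $k_\phi(z)=z\phi(z)^4$ (Proposition 2). It is positive off the harmonic set when $k_\phi$ is starlike. Conversely, $2\times2$ matrices realise every point of the complex disc, and any failure of starlikeness produces a non-harmonic equilibrium.

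**Contributions.** (1) **An exact criterion for a global Hodge theorem.** Starlikeness is necessary and sufficient for all equilibria to be harmonic (Theorem 3). GyroSheaf satisfies it. (2) **An exact criterion for well-posedness.** An integral test on the pairing decides whether GyroSheaf diffusion always converges or can blow up (Theorem 4). (3) **A sharp threshold.** To leading order, no starlike symbol smooths more slowly than GyroSheaf (Theorem 5). Any increase of its exponent lets every sheaf retain every two-class labelling forever (Theorem 6).

## 2 Related Work

**Sheaf diffusion and its nonlinear extensions.** The linear theory is developed in [4] and applied to oversmoothing in [3]. The SPD sheaf of [2] becomes linear in logarithmic coordinates. Hansen and Ghrist [5] introduced nonlinear sheaf Laplacians, which were later used in neural networks [8]. The general convergence theorems we know for them concern monotone forces [5, Proposition 10.1] or strongly convex potentials [6, Theorem 2], applied to a *linear* coboundary. The nonlinear Hodge theory of [7] also assumes convexity. These results do not cover GyroSheaf. The closest work is [1], whose Proposition 6 concerns tangent spaces only. We know of no earlier global result for this model.

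**Consensus on manifolds and function theory.** Consensus has been studied for squared geodesic distances under curvature bounds [9], on multiply connected manifolds [10], and for nonlinear interactions on spheres [11]. Several of our tools are borrowed. Our equilibria on cycles are matrix versions of the twisted states of oscillator rings [12]. The use of non-convex diffusion to preserve contrasts goes back at least to Perona and Malik [13]. Excluding critical points by a scaling variation is Derrick's method [14]. Starlike functions are classical [15], and the passage from functions of positive real part to contractions is due to von Neumann [17] and Fan [16]. To our knowledge, the equivalence between starlikeness and a Hodge theorem on graphs is new.

## 3 A Gyro-Type Diffusion Framework on Graphs

**Preliminaries.** Graphs $G=(V,E)$ are finite, simple and connected. They have at least one edge, and each edge has a fixed orientation. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\mathbb D$ for the open unit disc. The Cayley transform $X=(P-I)(P+I)^{-1}$ identifies $\mathrm{SPD}_n$ with
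$$\mathcal B_n=\{X\in\mathrm{Sym}_n:\|X\|<1\}.$$

### 3.1 Sheaves, Symbols, and Coboundary Operators

As in [1], a *sheaf* consists of a graph, a size $n$, and a matrix $M_{ve}\in O(n)$ for each incident pair $v\in e$. A *state* is an element $X$ of $\mathcal C^0=\mathcal B_n^V$. We put $X_{ve}=M_{ve}X_vM_{ve}^\top$ and write $P_v$ for the SPD matrix corresponding to $X_v$. The linear coboundary on $e=(u,v)$ is $(\delta_0X)_e=X_{ve}-X_{ue}$.

**Definition 1 (Symbol and coboundary).** A *symbol* is a zero-free holomorphic function $\phi$ on $\mathbb D$ with real Taylor coefficients and $\phi(0)=1$. It defines
$$A\ominus_\phi B=\phi(AB)\,(A-B)\,\phi(BA)\in\mathrm{Sym}_n,\qquad(\delta X)_e=X_{ve}\ominus_\phi X_{ue}.$$
The symbol is *regular* if $\phi=(1-z)^{-q}\psi$, where $q\ge0$ and $\psi$ is holomorphic and zero-free near $\overline{\mathbb D}$.

The basic examples are $\phi_q=(1-z)^{-q}$. The choice $q=0$ gives $\delta_0$, and $q=1/2$ gives GyroSheaf.

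### 3.2 Dirichlet Energy, Admissible Pairings, and Diffusion

**Definition 2 (Energy and Laplacian).** Put
$$U(A,B)=\tfrac12\|A\ominus_\phi B\|_F^2,\qquad\mathcal E(X)=\sum_{e=(u,v)}U(X_{ve},X_{ue}).$$
The Laplacian $\mathcal LX$ is the Frobenius gradient of $\mathcal E$. A state is an *equilibrium* if $\mathcal LX=0$. The *harmonic set* is $\mathcal H=\{X:\delta X=0\}$.

**Definition 3 (Pairing and diffusion).** A *weight* is a smooth, even, bounded function $w:(-1,1)\to(0,\infty)$. It gives the pairing $\operatorname{tr}\big(w(X_v)^{-1}Y\,w(X_v)^{-1}Y'\big)$ on the tangent space at $X_v$. The gradient flow of $\mathcal E$ is then
$$\dot X_v=-\,w(X_v)\,(\mathcal LX)_v\,w(X_v).\tag{1}$$
The weight is *confining* if $\int_0^1w(x)^{-2}\,dx=\infty$.

The weight $w=1$ gives the Frobenius pairing used in [1]. The *Poincaré weight* $w=1-x^2$ is confining and gives one quarter of the affine-invariant metric of $\mathrm{SPD}_n$. That metric is complete, and a solution has length at most $\sqrt{t\,\mathcal E(X(0))}$ on $[0,t]$. So for the Poincaré weight, solutions exist for all $t\ge0$ whatever the symbol.

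### 3.3 Tangent Hodge Theory

**Proposition 1 (The index does not see the symbol; proof in Appendix B).** *For every symbol, $\mathcal H=\mathcal C^0\cap\ker\delta_0$. At each harmonic state, the differential of $\delta$ is $\delta_0$ followed by an invertible map.*

Thus the dimensions of the tangent cohomology groups are independent of $\phi$. So are the index jump, the heat trace correction and the holonomy used in [1].

## 4 A Function-Theoretic Analysis of Oversmoothing

### 4.1 The Dilation Identity

To a symbol we attach
$$k_\phi(z)=z\,\phi(z)^4,\qquad p(z)=\frac{z\,k_\phi'(z)}{k_\phi(z)}=1+\frac{4z\,\phi'(z)}{\phi(z)}.$$
The function $k_\phi$ is *starlike* if it is injective and its image is star-shaped about $0$. This holds if and only if $\operatorname{Re}p>0$ on $\mathbb D$ [15, Theorem 2.10].

**Proposition 2 (Dilation identity; proof in Appendix C.1).** *Let $A,B\in\mathcal B_n$, $\Delta=A\ominus_\phi B$ and $C=\frac12\big(p(AB)+p(BA)\big)$. Then*
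$$\frac{d}{ds}\Big|_{s=1}U(sA,sB)=\operatorname{tr}(C\Delta^2).\tag{2}$$
*If $k_\phi$ is starlike, then $C$ is positive definite and*
$$\|A-B\|_F^4\le16\,\big(\theta(A)+\theta(B)\big)\operatorname{tr}(C\Delta^2),\qquad\theta(A):=n+\operatorname{tr}(I-A^2)^{-1}.\tag{3}$$

Restriction maps commute with dilation. Summing (2) over the edges therefore computes $\langle\mathcal LX,X\rangle_F$ on any sheaf.

### 4.2 From Tangent to Global Hodge Theory

A *trap* is a nonempty open set of states that no solution of (1) leaves during its lifetime, and on which $\|\delta_0X\|_F$ is bounded away from zero.

**Theorem 3 (Starlikeness criterion; proof in Appendices C.2–C.4).** *Let $\phi$ be a symbol and $w$ a confining weight. The following are equivalent.*

- **(a) Starlikeness.** *The function $k_\phi$ is starlike.*
- **(b) Global Hodge theorem.** *On every sheaf, $\mathcal LX=0$ if and only if $\delta X=0$.*
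- **(c) Harmonic deep limit.** *On every sheaf, every solution of (1) exists for all $t\ge0$ and converges exponentially fast to a point of $\mathcal H$.*

*If (a) fails, then (b) already fails on a cycle with $n=2$ and identity restriction maps. If, in addition, $\phi$ is regular, then some sheaf with $n=2$ has a trap.*

For regular symbols the criterion is therefore unchanged if (c) is required only for almost every initial state.

**Example 1 (Scalar stalks do not suffice).** For $\phi=(1-z^2)^{-1/2}$ we have $p=(1+3z^2)/(1-z^2)$. This is positive on $(-1,1)$, so (2) shows that all equilibria are harmonic when $n=1$. But $p(i/\sqrt3)=0$, and Appendix C.3 gives a non-harmonic equilibrium on the $4$-cycle with $n=2$.

### 4.3 Case Study: the *GyroSheaf*

For $\phi=(1-z)^{-1/2}$ we obtain
$$k_\phi(z)=\frac z{(1-z)^2},\qquad p(z)=\frac{1+z}{1-z}.$$
This is the Koebe function, which is starlike. Hence **every equilibrium of GyroSheaf is a global section**, on every graph and for all restriction maps. Convexity could not give this conclusion: already for $n=1$, the function $U(a,-a)=2a^2/(1+a^2)^2$ is not convex.

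The equilibria do not depend on the pairing. The existence of the deep limit does.

**Theorem 4 (Convergence or blow-up; proof in Appendix C.5).** *Take the GyroSheaf symbol, any sheaf with $n\ge2$, and any weight $w$.*

1. *If $w$ is confining, every solution converges exponentially fast to a point of $\mathcal H$.*
2. *If $w$ is not confining, there is a nonempty open set of initial states for which some $\|P_v(t)\|$ tends to infinity in finite time.*
3. *In both cases, a solution with $\max_v\|X_v(0)\|<1/5$ keeps this bound and converges exponentially fast to a point of $\mathcal H$.*

Part 2 applies to the Frobenius flow $\dot X=-\mathcal LX$. Among the weights $(1-x^2)^s$ with $s\ge0$, global well-posedness holds exactly for $s\ge1/2$, although the metric is incomplete for all $s<1$. The proof of part 3 also shows that blow-up cannot occur when $n=1$.

**Remark 1 (What survives).** In a harmonic state all node matrices have the same spectrum, and their eigenspaces are invariant under holonomy. Suppose the holonomy acts irreducibly on $\mathbb R^n$ and $w$ is confining. Then every GyroSheaf solution converges to $P_v=cI$, with the same number $c$ at all nodes.

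## 5 The Oversmoothing Threshold

### 5.1 Smoothing Time up to the Threshold

We now use the Poincaré weight and ask how long smoothing can be postponed. On a graph of maximum degree $d$, define the *roughness*
$$\varrho(X)=\frac{\|\delta_0X\|_F^2}{2nd\,|V|}\in[0,1).$$
It does not involve $\phi$, so it can be compared across symbols. The *worst-case smoothing time* is
$$\mathcal T_\phi(\kappa,d)=\sup\int_0^\infty\varrho(X(t))^2\,dt.$$
The supremum runs over all sheaves of maximum degree $d$, with any $n$ and any number of nodes, and all initial states with $\kappa^{-1}I\preceq P_v\preceq\kappa I$. Such a solution has roughness at least $\varepsilon$ for a total time of at most $\mathcal T_\phi/\varepsilon^2$.

**Theorem 5 (Extremality of GyroSheaf; proof in Appendix D.1).** *If $k_\phi$ is starlike, then for all $\kappa\ge1$,*
$$\mathcal T_\phi(\kappa,d)\le\frac{(\kappa+7)^2}{16\,d}.$$
*For the symbols $\phi_q=(1-z)^{-q}$, as $\kappa\to\infty$,*
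$$\mathcal T_{\phi_q}(\kappa,d)=\begin{cases}(1+o(1))\,\dfrac{16^q}{1-2q}\cdot\dfrac{\kappa}{16\,d},&0\le q<\frac12,\\[2ex](1+o(1))\,\dfrac{\kappa^2}{16\,d},&q=\frac12,\\[2ex]\infty\quad\text{for all large }\kappa,&q>\frac12.\end{cases}$$

So among all symbols with a global Hodge theorem, GyroSheaf attains the largest smoothing time, including its leading constant.

### 5.2 Permanent Separation beyond the Threshold

Above the threshold, the failure to smooth occurs on every sheaf and is stable under perturbation of the features.

**Theorem 6 (Every labelling persists; proof in Appendix D.2).** *Let $\phi=\phi_q$ with $q>1/2$. Take any sheaf, any nonconstant labelling $\ell:V\to\{\pm1\}$, and any $\eta>0$. There is a trap on which $\max_v\|X_v-\ell_vI\|_F<\eta$. It contains the state $(r\ell_vI)_v$ for all $r<1$ close enough to $1$.*

For $\eta<1$, solutions in this trap satisfy $\operatorname{sign}\operatorname{tr}X_v(t)=\ell_v$ for all $t\ge0$. This includes identity restriction maps, which serve as a negative control in [1].

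## 6 Conclusion

The harmonic set governs the deep limit of a gyro-type diffusion with a confining pairing exactly when $z\phi(z)^4$ is starlike. This supplies the global statement behind the tangent analysis of GyroSheaf, and shows that it requires a change of pairing. It also places GyroSheaf at the last exponent for which that statement holds. Larger exponents have the same index data, yet can keep any two classes apart at every depth.

## A Limitations

Our theorems concern continuous-time gradient descent with fixed orthogonal restriction maps. The experiments of [1] iterate $X\mapsto X+\mathcal LX$ with maps computed from the features, so our results neither predict nor contradict them. We report no experiments. The exponential rates in Theorems 3 and 4 depend on the sheaf and the initial state, whereas the bounds in Theorem 5 are uniform. For a non-starlike symbol that is not regular, we obtain a non-harmonic equilibrium but do not know whether a trap must exist.

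## B Details in Section 3

**Proof of Proposition 1.** The spectrum of $AB$ lies in $\mathbb D$, where $\phi$ has no zeros. So $\phi(AB)$ and $\phi(BA)=\phi(AB)^\top$ are invertible, and $A\ominus_\phi B=0$ exactly when $A=B$. Let $H\in\mathcal H$, and write $H_e$ for the common value of $H_{ve}$ and $H_{ue}$. Since the middle factor of the coboundary vanishes at $H$,
$$(D\delta_HY)_e=\phi(H_e^2)\,(\delta_0Y)_e\,\phi(H_e^2).\tag{4}$$
The outer factors are invertible. ∎

**Two facts used below.** First, $U$ is unchanged when both arguments are negated, or are conjugated by one orthogonal matrix. We do not assume that $U(A,B)=U(B,A)$.

Second, von Neumann's inequality [17] states that $\|f(T)\|\le\sup_{\mathbb D}|f|$ when $f$ is holomorphic on $\mathbb D$ and $\|T\|<1$. Put $m_\phi=\sup_{\mathbb D}|1/\phi|$, which is finite for regular symbols. Applying the inequality to $1/\phi$ gives
$$\|A-B\|_F\le m_\phi^2\,\|A\ominus_\phi B\|_F,\qquad\|A-B\|_1\le m_\phi^2\,\|A\ominus_\phi B\|_1.\tag{5}$$

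## C Details in Section 4

### C.1 Proof of Proposition 2 (Dilation Identity)

*Step 1: The identity.* Put $T=AB$ and
$$\Delta(s)=(sA)\ominus_\phi(sB)=s\,\phi(s^2T)(A-B)\phi(s^2T)^\top.$$
Functions of $T$ commute with each other, so
$$\frac d{ds}\Big|_{s=1}\phi(s^2T)=2T\phi'(T)=\tfrac12\big(p(T)-I\big)\phi(T).$$
Hence $\Delta'(1)=\frac12\big(p(T)\Delta+\Delta\,p(T)^\top\big)$. Taking the trace against $\Delta$ gives (2).

*Step 2: Positivity.* Assume $\operatorname{Re}p>0$. Since $p(0)=1$, the Herglotz theorem [15, §1.9] gives a probability measure $\mu$ on the unit circle with
$$p(z)=\int\frac{1+\zeta z}{1-\zeta z}\,d\mu(\zeta).$$
The matrix $C$ is the Hermitian part of $p(T)$. Therefore
$$C=\int C_\zeta\,d\mu(\zeta),\qquad C_\zeta=\big((I-\zeta T)^{-1}\big)^*(I-T^\top T)(I-\zeta T)^{-1}\succ0.$$

*Step 3: A bound for $\operatorname{tr}C^{-1}$.* The trace of the inverse is convex on positive definite matrices, and $\|I-\zeta T\|\le2$. So
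$$\operatorname{tr}C^{-1}\le\int\operatorname{tr}C_\zeta^{-1}\,d\mu\le4\operatorname{tr}(I-T^\top T)^{-1}.$$
For $j\ge1$, Hölder's inequality for Schatten norms gives
$$\operatorname{tr}(T^\top T)^j\le\big(\operatorname{tr}A^{4j}\,\operatorname{tr}B^{4j}\big)^{1/2}\le\tfrac12\big(\operatorname{tr}A^{4j}+\operatorname{tr}B^{4j}\big),$$
and for $j=0$ the two sides are equal. Sum over $j\ge0$ and use
$$\frac2{1-x^4}=\frac1{1-x^2}+\frac1{1+x^2}\le\frac1{1-x^2}+1.$$
This yields $\operatorname{tr}C^{-1}\le\theta(A)+\theta(B)$.

*Step 4: Conclusion.* Integrating $4z\phi'/\phi=p-1$ gives $\log\phi(z)=-\frac12\int\log(1-\zeta z)\,d\mu(\zeta)$. Hence $m_\phi\le\sqrt2$. By $\|A-B\|\le2$, (5) and the Cauchy–Schwarz inequality,
$$\|A-B\|_F^2\le2\|A-B\|_1\le4\|\Delta\|_1\le4\,\|C^{-1/2}\|_F\,\|C^{1/2}\Delta\|_F.$$
Squaring and applying Step 3 gives (3). ∎

### C.2 Proof of Theorem 3: Sufficiency

Assume (a).

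*Step 1: Equilibria.* By (2) and (3),
$$\mathcal R(X):=\langle\mathcal LX,X\rangle_F=\sum_e\operatorname{tr}(C_e\Delta_e^2)$$
is nonnegative and vanishes only on $\mathcal H$. So every equilibrium is harmonic. Harmonic states minimise $\mathcal E$ and are therefore equilibria. This proves (b).

*Step 2: For any weight, a solution that stays in a compact set $K\subset\mathcal C^0$ converges exponentially.* We first show that $\|\mathcal LX\|_F^2\ge c\,\mathcal E(X)$ on $K$ for some $c>0$. By compactness it suffices to prove this near each point. Near a non-harmonic point it follows from Step 1.

Near a harmonic point, write $X=H+Y$ with $H\in\mathcal H$ and $Y\perp\ker\delta_0$. By (4), the form $Q_H(Y)=\frac12\|D\delta_HY\|_F^2$ is comparable to $\|Y\|_F^2$, locally uniformly in $H$. Taylor's formula gives
$$\mathcal E(X)=Q_H(Y)+O(\|Y\|_F^3),\qquad\langle\mathcal LX,Y\rangle_F=2Q_H(Y)+O(\|Y\|_F^3).$$
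So $\|\mathcal LX\|_F$ is at least a constant times $\|Y\|_F$, while $\mathcal E(X)$ is at most a constant times $\|Y\|_F^2$. This proves the inequality.

A solution staying in $K$ exists for all time. On $K$ the pairing is equivalent to the Frobenius pairing, so $\dot{\mathcal E}\le-c'\mathcal E$ for some $c'>0$. Since $\mathcal LX=(D\delta_X)^*\delta X$, the speed is $O(\sqrt{\mathcal E})$ and also decays exponentially. Hence $X(t)$ converges exponentially to a state of zero energy.

*Step 3: Confinement.* Put $\gamma(x)=\int_0^xs\,w(s)^{-2}\,ds$ and $\Gamma(X)=\sum_v\operatorname{tr}\gamma(X_v)$. Along (1),
$$\dot\Gamma=-\sum_v\operatorname{tr}\Big(X_v\,w(X_v)^{-2}\,w(X_v)(\mathcal LX)_v\,w(X_v)\Big)=-\mathcal R(X)\le0.\tag{6}$$
We have $\gamma\ge0$, and $\gamma(x)\to\infty$ as $|x|\to1$ because $w$ is confining. So the sublevel sets of $\Gamma$ are compact in $\mathcal C^0$, and Step 2 gives (c). ∎

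### C.3 Proof of Theorem 3: Necessity

A non-harmonic equilibrium violates both (b) and (c). We construct one when (a) fails.

*Step 1: The disc inside $\mathcal B_2$.* Let $R(\alpha)$ be the rotation by $\alpha$, and put
$$Z(\alpha)=\begin{pmatrix}\cos\alpha&\sin\alpha\\\sin\alpha&-\cos\alpha\end{pmatrix}.$$
Then $Z(\alpha+\vartheta)Z(\alpha)=R(\vartheta)$, and conjugation by $R(\vartheta/2)$ sends $Z(\alpha)$ to $Z(\alpha+\vartheta)$. The matrix $\phi(r^2R(\vartheta))$ is $|\phi(r^2e^{i\vartheta})|$ times a rotation. Therefore
$$U\big(rZ(\alpha+\vartheta),\,rZ(\alpha)\big)=|1-e^{i\vartheta}|^2\,\big|k_\phi(r^2e^{i\vartheta})\big|.\tag{7}$$
Applying $r\partial_r$ multiplies this quantity by $2\operatorname{Re}p(r^2e^{i\vartheta})$.

We also use the map $\sigma(Y)=-R(\pi/2)\,Y\,R(\pi/2)^\top$. It preserves $U$ when applied to both arguments. It fixes every $Z(\alpha)$ and sends $I$ to $-I$.

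*Step 2: The state.* Since $p(0)=1$ and $\operatorname{Re}p\le0$ somewhere, $p$ is nonconstant. By the open mapping theorem, $\operatorname{Re}p<0$ on a nonempty open set. This set meets a ray of angle $\vartheta\in2\pi\mathbb Q\setminus2\pi\mathbb Z$. By continuity along the ray, there is $r\in(0,1)$ with $\operatorname{Re}p(r^2e^{i\vartheta})=0$.

Choose $N\ge3$ with $N\vartheta\in2\pi\mathbb Z$. Take the cycle $\mathbb Z/N$ with edges $(j,j+1)$ and identity restriction maps, and put $X_j=rZ(j\vartheta)$. This state is not harmonic.

*Step 3: It is an equilibrium.* A linear isometry that preserves $\mathcal E$ and fixes $X$ also fixes $\mathcal LX$. Applying this to $\sigma$ shows that each $(\mathcal LX)_j$ is traceless. Applying it to the shift $j\mapsto j+1$, combined with conjugation by $R(\vartheta/2)$, gives
$$(\mathcal LX)_j=c_1Z(j\vartheta)+c_2Z(j\vartheta+\pi/2),$$
with $c_1,c_2$ independent of $j$. Now differentiate the energy of the state $\big(rZ(j\vartheta+\alpha)\big)_j$ in $r$ and in $\alpha$, at $\alpha=0$. The results are $2Nc_1$ and $2Nrc_2$. Both vanish by (7) and the choice of $r$. Hence $\mathcal LX=0$. ∎

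### C.4 Proof of Theorem 3: Traps for Regular Symbols

Let $\phi=(1-z)^{-q}\psi$ be regular, and suppose that (a) fails.

*Step 1: A boundary point.* We have $p=2q\frac{1+z}{1-z}+h$, where $h=1-2q+4z\psi'/\psi$ is holomorphic near $\overline{\mathbb D}$. The first term has nonnegative real part in $\mathbb D$, so $\operatorname{Re}h$ is negative somewhere in $\mathbb D$. By the minimum principle, it is negative on an arc of the circle. Choose $\zeta=e^{i\vartheta}\ne1$ in that arc. Then $\operatorname{Re}p(\zeta)=\operatorname{Re}h(\zeta)<0$.

*Step 2: A constrained minimum.* Put $J=Z(0)$ and
$$f(A,B)=U\big(R(\vartheta/2)\,A\,R(\vartheta/2)^\top,\,B\big).$$
At $(J,J)$ the product of the two arguments of $U$ has eigenvalues $\zeta,\bar\zeta$, near which $\phi$ is holomorphic. So $f$ extends analytically to a neighbourhood of $(J,J)$. Put $f_*=f(J,J)$.

Let $F(x,y)$ be the value of $f$ at $A=B=\operatorname{diag}(x,-y)$. The symmetry $\sigma$ gives $F(x,y)=F(y,x)$, and (7) gives $F(r,r)$. Hence
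$$\partial_xF(1,1)=\partial_yF(1,1)=f_*\operatorname{Re}p(\zeta)<0.$$
So $F(x,y)>f_*$ for all $(x,y)\ne(1,1)$ near $(1,1)$ with $x,y\le1$.

*Step 3: Enforcing the constraint.* Take an edge $e_0=(u,v)$ with $M_{ve_0}=R(\vartheta/2)$. Add $2m$ vertices, each joined to both $u$ and $v$. On $m$ of the new edges at $v$, put $M_{ve}=J$. Let all remaining restriction matrices be $I$. By (5) and the triangle inequality along each path of length two,
$$\mathcal E(X)\ge f(X_v,X_u)+c\,m\,g(X_v,X_u),\qquad g(A,B)=\|A-B\|_F^2+\|JAJ-B\|_F^2,$$
where $c=1/(4m_\phi^4)$. The function $g$ vanishes exactly when $A=B$ is diagonal.

Let $\Sigma$ be the compact set of pairs in $\overline{\mathcal B}_2\times\overline{\mathcal B}_2$ at distance $\eta$ from $(J,J)$. For small $\eta$, Step 2 gives $f>f_*$ on $\Sigma\cap\{g=0\}$. The relatively open sets $\{f+cmg>f_*\}$ increase with $m$ and cover $\Sigma$. Hence, for some $m$,
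$$f_1:=\min_\Sigma\,(f+cmg)>f_*.$$

*Step 4: The trap.* Let $\Omega$ consist of the states with $\mathcal E(X)<f_1$ for which $(X_v,X_u)$ is at distance less than $\eta$ from $(J,J)$. This set is open. A solution cannot leave it, because the energy does not increase and is at least $f_1$ over $\Sigma$. The constant state $rJ$ has energy $F(r,r)\to f_*$ as $r\to1$, so $\Omega$ is nonempty. Finally, $(\delta_0X)_{e_0}$ is within $2\eta$ of $Z(\vartheta)-J\ne0$ on $\Omega$. For small $\eta$, the set $\Omega$ is therefore a trap. ∎

### C.5 Proof of Theorem 4 (Convergence or Blow-up)

Part 1 is a case of Theorem 3.

**Part 2.** *Step 1: The energy near $(I,I)$.* For symmetric $a,b$ with $S=a+b\succ0$, put $D=b-a$. Then
$$U(I-\tau a,\,I-\tau b)=\tfrac12\big\|(S-\tau ab)^{-1/2}\,D\,(S-\tau ba)^{-1/2}\big\|_F^2=:U_\tau(a,b).$$
The right side is analytic in $(\tau,a,b)$ near $\tau=0$, and $U_0=\frac12\operatorname{tr}\big((S^{-1}D)^2\big)$. Let $e_1$ be the first coordinate vector and $y=S^{-1}e_1$. Differentiating in the entry $a_{11}$ gives
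$$\partial_{a_{11}}U_0=-\,y^\top Dy-(Dy)^\top S^{-1}(Dy).$$
Choose
$$a=\begin{pmatrix}0&0\\0&3\end{pmatrix}\oplus I_{n-2},\qquad b=\begin{pmatrix}1&8\\8&65\end{pmatrix}\oplus I_{n-2}\succ0.$$
In the first block,
$$S^{-1}=\frac14\begin{pmatrix}68&-8\\-8&1\end{pmatrix},\qquad D=\begin{pmatrix}1&8\\8&62\end{pmatrix},\qquad y=\begin{pmatrix}17\\-2\end{pmatrix},\qquad Dy=\begin{pmatrix}1\\12\end{pmatrix}.$$
Thus $y^\top Dy=-7$ and $(Dy)^\top S^{-1}Dy=5$, so $\partial_{a_{11}}U_0=2$.

*Step 2: A boundary state with outward force.* Fix an edge $e=(u,v)$. For small $\tau>0$, define $X^*$ by $X^*_{ve}=I-\tau a$ and $X^*_{ue}=I-\tau b$, with all other nodes equal to $0$. The matrix $X_v^*$ has the simple eigenvalue $1$, with eigenvector $\xi=M_{ve}^\top e_1$. All other eigenvalues of the state lie in $(-1,1)$. Every edge product has norm less than $1$, so $\mathcal E$ is analytic near $X^*$.

Each other edge at $v$ has $0$ at its far end and contributes $\frac12\|X_v\|_F^2$ to the energy. Hence
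$$\xi^\top(\mathcal LX^*)_v\,\xi=-\frac{2+O(\tau)}\tau+\deg v-1.$$
Fix $\tau$ so that this is less than $-1$.

*Step 3: Exit in finite time.* Choose a ball of radius $2\eta$ about $X^*$ on which the following hold:

- the top eigenvalue $x$ of $X_v$ is simple, and its unit eigenvector $\xi$ satisfies $\xi^\top(\mathcal LX)_v\xi\le-1$;
- $\mathcal L$ is bounded;
- all other eigenvalues of the state stay in a compact subset of $(-1,1)$.

Inside this ball, a solution satisfies $\dot x\ge w(x)^2$. Since $w$ is bounded, its speed is at most some constant $c_0$. The first inequality shows that it cannot remain in the ball for longer than
$$t_0=\int_{x(0)}^1w(s)^{-2}\,ds.$$
Because $w$ is not confining, $t_0\to0$ as $x(0)\to1$. So the states within $\eta$ of $X^*$ that have $t_0<\eta/c_0$ form a nonempty open set.

A solution starting there has no time to reach the edge of the ball. Its lifetime is therefore at most $t_0$. Having bounded speed, it converges to a point outside $\mathcal C^0$. Thus $x\to1$ and $\|P_v\|=(1+x)/(1-x)\to\infty$.

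**Part 3.** *Step 1: A maximum principle on one edge.* Let $\tilde U(A,B)$ stand for either $U(A,B)$ or $U(B,A)$. Suppose that $\|A\|,\|B\|\le\rho\le1/5$ and $A\xi=\rho\xi$, with $|\xi|=1$. We claim that the derivative of $\tilde U$ in $A$, in the direction $\xi\xi^\top$, is nonnegative.

Write $B\xi=\beta\xi+\nu$ with $\nu\perp\xi$. Then $|\nu|^2\le\rho^2-\beta^2\le2\rho(\rho-\beta)$. Put
$$N=\nu\xi^\top+\xi\nu^\top,\qquad B_t=B-(1-t)N,\qquad g(t)=\frac d{ds}\Big|_{s=0}\tilde U(A+s\xi\xi^\top,B_t).$$
Conjugation by $I-2\xi\xi^\top$ fixes $A$ and $\xi\xi^\top$, and exchanges $B_t$ with $B_{-t}$. So $g$ is even, and $\|B_t\|\le\rho$ for $|t|\le1$ by convexity. At $t=0$ both matrices preserve the line $\mathbb R\xi$, so $g(0)$ is the scalar derivative:
$$g(0)=\frac{(\rho-\beta)(1-\beta^2)}{(1-\rho\beta)^3}\ge0.85\,(\rho-\beta).$$

Expand $\tilde U$ as a series of traces of words in $A$ and $B$. The Taylor coefficients of $(1-z)^{-1/2}$ are positive, so this series is majorised by $U^\#(a,b)=\frac12(a+b)^2(1-ab)^{-2}$. Since $\|\xi\xi^\top\|_1=1$ and $\|N\|=|\nu|$, termwise differentiation gives $|g''(t)|\le M|\nu|^2$, where
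$$M=\partial_a\partial_b^2U^\#(\rho,\rho)=\frac{8\rho}{(1-\rho^2)^3}+\frac{6\rho(1+5\rho^2)}{(1-\rho^2)^4}+\frac{24\rho^3(1+\rho^2)}{(1-\rho^2)^5}.$$
This increases with $\rho$, and at $\rho=1/5$ it is less than $1.81+1.70+0.25<4$. As $g'(0)=0$,
$$g(1)\ge g(0)-2|\nu|^2\ge(0.85-4\rho)(\rho-\beta)\ge0.$$

*Step 2: Invariance.* Let $\rho(t)=\max_v\|X_v(t)\|$. Its right derivative is the maximum of $\pm\xi^\top\dot X_v\xi$ over all $v$ and all unit vectors with $X_v\xi=\pm\rho\xi$. These numbers equal $\mp w(\rho)^2\,\xi^\top(\mathcal LX)_v\xi$. By Step 1 and the symmetry $X\mapsto-X$, they are nonpositive while $\rho\le1/5$. So $\rho(t)$ does not increase, and Step 2 of Appendix C.2 gives convergence. ∎

When $n=1$ we have $\nu=0$, and the same argument works for every $\rho<1$.

## D Details in Section 5

### D.1 Proof of Theorem 5 (Extremality of GyroSheaf)

Put $\Theta(X)=\sum_v\theta(X_v)$. For the Poincaré weight, $\Theta=2\Gamma+2n|V|$. So (6) gives $\dot\Theta=-2\mathcal R$. Since $(I-X_v^2)^{-1}=\frac14(P_v+P_v^{-1}+2I)$, the initial value satisfies
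$$\Theta_0\le n|V|\,(\kappa+7)/4.\tag{8}$$

*Step 1: Starlike symbols.* Take square roots in (3), sum over the edges, and apply the Cauchy–Schwarz inequality. This gives
$$\|\delta_0X\|_F^4\le16\,\mathcal R\sum_{e=(u,v)}\big(\theta(X_u)+\theta(X_v)\big)\le16\,d\,\Theta\,\mathcal R=-4d\,\frac{d}{dt}\Theta^2.$$
Integrate in time, divide by $(2nd|V|)^2$, and use (8). The result is $\int\varrho^2\,dt\le(\kappa+7)^2/(16d)$.

*Step 2: The upper bound for $q<1/2$.* Here $p=(1-2q)+2q\frac{1+z}{1-z}$, so $C\succeq(1-2q)I$ by Step 2 of Appendix C.1. Also $m_\phi=2^q$. By (5),
$$\mathcal R\ge(1-2q)\,16^{-q}\,\|\delta_0X\|_F^2.$$
Since $\int\mathcal R\,dt\le\Theta_0/2$ and $\varrho^2\le\varrho$,
$$\int_0^\infty\varrho^2\,dt\le\frac{16^q}{1-2q}\cdot\frac{\kappa+7}{16\,d}.$$

*Step 3: Matching examples.* Take $K_{d,d}$ with $n=1$. Give one side the value $a$ and the other the value $-a$, with $a(0)=(\kappa-1)/(\kappa+1)$. The scalar energy is symmetric and even, so the flow preserves this form. Moreover $\varrho=a^2$.

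Put $y=(1-a^2)^{-1}$, so that $y(0)=y_0=(\kappa+1)^2/(4\kappa)$. We have $\Theta=2d(1+y)$ and $\mathcal R=4d^2a^2\phi_q(-a^2)^4\,p(-a^2)$. Hence
$$\dot y=-4d\,a^2\,\frac{1+(1-4q)a^2}{(1+a^2)^{4q+1}}.$$
For $q\le1/2$, the quantity $y$ decreases to $1$, and
$$\int_0^\infty\varrho^2\,dt=\int_1^{y_0}\frac{a^2(1+a^2)^{4q+1}}{4d\,\big(1+(1-4q)a^2\big)}\,dy,\qquad a^2=1-\frac1y.$$
As $y\to\infty$, the integrand tends to $16^q/\big(4d(1-2q)\big)$ if $q<1/2$, and is asymptotic to $2y/d$ if $q=1/2$. Since $y_0\sim\kappa/4$, this matches Steps 2 and 1 respectively.

For $q>1/2$, the value $a^2=1/(4q-1)<1$ gives a stationary solution with $\varrho>0$. It is an allowed initial state once $\kappa$ is large, and its integral is infinite. ∎

### D.2 Proof of Theorem 6 (Every Labelling Persists)

Write $X_v=\ell_v(I-Y_v)$, so that $Y_v\succ0$. Call an edge *cut* if its endpoints have different labels.

On a cut edge put $S=Y_{ve}+Y_{ue}$. Then
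$$X_{ve}-X_{ue}=\pm(2I-S),\qquad I-X_{ve}X_{ue}=2I-S+Y_{ve}Y_{ue}.$$
Up to an error $O(\|Y_u\|_F^2+\|Y_v\|_F^2)$, the energy of this edge equals $\frac12\operatorname{tr}(2I-S)^{2-4q}$. To the same accuracy, it equals
$$2^{1-4q}\big(n+(2q-1)\operatorname{tr}S\big).$$
Now $2q-1>0$, and $\operatorname{tr}Y\ge\|Y\|_F$ for $Y\succeq0$. So the linear term dominates the error when $Y_u$ and $Y_v$ are small. On the remaining edges we use (5).

Let $\mathcal E_*$ be $2^{1-4q}n$ times the number of cut edges. After decreasing $\eta$ to a value below $1/2$ if necessary, there is $c>0$ such that $\max_v\|Y_v\|_F\le\eta$ implies
$$\mathcal E(X)-\mathcal E_*\ge c\sum_{e\text{ cut}}\big(\|Y_u\|_F+\|Y_v\|_F\big)+c\sum_{e\text{ not cut}}\|Y_{ve}-Y_{ue}\|_F^2.$$
The right side is continuous in $Y\in\mathrm{Sym}_n^V$. It vanishes only at $Y=0$, because $G$ is connected and has a cut edge. It therefore has a positive minimum $c'$ on the compact set $\{\max_v\|Y_v\|_F=\eta\}$.

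Since the energy does not increase, no solution leaves the open set
$$\Omega=\big\{X\in\mathcal C^0:\ \max_v\|Y_v\|_F<\eta,\ \ \mathcal E(X)<\mathcal E_*+c'\big\}.$$
On $\Omega$, every cut edge has $\|(\delta_0X)_e\|_F\ge2\sqrt n-2\eta>1$. Finally, the energy of $(r\ell_vI)_v$ tends to $\mathcal E_*$ as $r\to1$, so this state lies in $\Omega$ for all $r<1$ close enough to $1$. ∎
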